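# How short can events be? Bit bounds for differencing slowly varying signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An event sensor sends one absolute reading and thereafter reports changes. In the theory of Zhang and Shell, each report is computed from two consecutive readings, and a camera is handled pixel by pixel, at a cost of at least one bit per pixel. This paper determines, up to a constant factor, how many bits are needed when the signal is slow enough.

Consider $d$ pixels, each changing by at most one level per step, and a receiver that must always know every pixel to within $\rho$ levels. The stream is differenced $r$ times, and only the last stage's alphabet is counted. If $\rho$ is less than half the pixel range, at least $(d+1)^{1/(4r)}$ distinct events are needed. If $\rho$ also exceeds a threshold $d^{O(d)}$, the optimal event length is $\Theta(1+(\log d)/r)$ bits, and $O(d^{3/2}\sqrt{\log d})$ events suffice for $r=1$. For a compact metric signal space, one finite set of events achieves every accuracy, under sufficiently fast sampling, exactly when the covering dimension is finite.

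## I. Introduction

Much of the appeal of event cameras lies in how little they transmit. A scene that is sampled quickly changes only slightly between samples, so a description of the change ought to be short. Zhang and Shell [1] made this idea into a general theory. Their sensor compares each reading with its predecessor and emits a symbol from a set called a *variator*. The receiver must still be able to perform its task.

Such a sensor has no clock and keeps no record of what the receiver believes. It cannot postpone a report or serve its pixels in turn. If each of $d$ pixels sits at a quantization threshold, any subset of them may cross in the next step, however fast the sampling. This suggests that about $d$ bits per event are unavoidable, which is what the product construction of [1] spends. We ask:

> If a signal has $d$ degrees of freedom and is sampled as fast as we please, how many different events must its differenced stream use?

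The answer lies between two fixed powers of $d$. Thus the product construction can be improved from order $d$ bits to order $\log d$ bits, and a topological obstruction prevents going further. Differencing $r$ times divides the event length by order $r$, until a constant is reached.

### A. Related work

The closest work is [1]. It shows that minimizing a variator is NP-hard, that variators combine under direct products, and that their relations can be composed. Those results do not estimate the smallest variator of a product. For the task studied here we know of no earlier construction with polynomially many events, and of no lower bound that grows with $d$ at arbitrarily slow motion.

Locating a walker from the colors it sees has been studied by Jungers and Blondel [2] and, on lattices, by Han, Suri and Yan [3]. There the start is unknown and the position must be found exactly. Here the start is known and bounded error is allowed. Vander Woude et al. [4] study partitions of $\mathbb R^d$ with only $d+1$ cells near any point. That property alone does not give a small variator, since it does not bound the number of neighbors of a cell.

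Several of our tools are borrowed. The covers in Section IV are a form of the regional matchings of Awerbuch and Peleg [5]. The averaging inequality applied to them is familiar from load bounds for quorum systems [6]. Diagonally shifted grids go back to Kolmogorov and Ostrand [7]. Choosing a label outside several small forbidden sets is the idea of Linial's color reduction [8], and local maxima are a standard means of breaking symmetry [9]. The dimension theory we quote is classical [10].

### B. Organization, with a preview of the results

Section II recalls the definitions. Section III introduces a $d$-pixel camera with unit steps and tolerance $\rho$, and describes its repeated derivatives by window rules.

Section IV proves that an $r$th derivative needs at least $(d+1)^{1/(4r)}$ events whenever $\rho$ is below half the pixel range (Theorem 12). Sections V and VI give the construction. It matches this bound, in bits and up to a constant factor, once $\rho$ exceeds a threshold $d^{O(d)}$ (Theorem 17). It also works under polled and change-triggered acquisition, without chatter. Section VII extends both bounds to compact metric signal spaces in the limit of fast sampling (Theorem 19), and Section VIII lists what remains open.

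## II. Background: devices and their derivatives

We write $\|\cdot\|$ for the maximum norm, $y[i]$ for the $i$th coordinate of $y$, and $[n]=\{0,\dots,n-1\}$. Logarithms are to base two. The definitions in this section are those used in [1].

**Definition 1 (device).** A *device* $F$ is a finite deterministic transition system, with a start state and partial transitions, over an observation set $Y(F)$. Each state carries a non-empty set of outputs. The language $\mathcal L(F)$ consists of the strings that can be traced from the start. For such a string $s$, the output set of the state reached is $\mathcal C(F,s)$.

**Definition 2 (output simulation).** A device $G$ *output simulates $F$ modulo* a relation $R$ if every $s\in\mathcal L(F)$ is related to some string, and
$$s\,R\,s' \implies s'\in\mathcal L(G)\ \text{ and }\ \mathcal C(G,s')\subseteq\mathcal C(F,s).$$

**Definition 3 (derivative).** A *variator* for $F$ is a finite set $D$ with a relation $S\subseteq Y(F)\times D\times Y(F)$. Its *delta relation* relates the empty string to itself, and relates $y_0y_1\dots y_m\in\mathcal L(F)$ to $y_0e_1\dots e_m$ whenever $(y_{t-1},e_t,y_t)\in S$ for $1\le t\le m$. A device that output simulates $F$ modulo this relation is a *derivative* of $F$.

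Given a neutral symbol $\bot$, the *shrink* relation deletes every $\bot$ and models change-triggered acquisition. The *pump* relation inserts copies of $\bot$ anywhere after the first symbol and models polling. We call a device *chatter-free* if reading $\bot$ never changes its state and every state has a single output. Such a device is both vertex stable and output stable in the sense of [1].

## III. Repeated differencing: a camera with tolerance

**Definition 4 (tolerant camera).** Let $d,L\ge1$ and $\rho\ge0$ be integers, and put $Y=\{0,\dots,L\}^d$. A *trajectory* is a sequence $y_0\dots y_m$ in $Y$ with $\|y_t-y_{t-1}\|\le1$. The device $F_{d,L,\rho}$ remembers the last reading. Its language consists of the trajectories and the empty string, and
$$\mathcal C(F_{d,L,\rho},\,y_0\dots y_m)=\{x\in Y:\|x-y_m\|\le\rho\}.$$
On the empty string, every element of $Y$ is an output.

This is the direct product of $d$ single-pixel cameras. One level is the largest change possible between samples, so faster sampling increases $L$ and $\rho$ in proportion. If $L\le2\rho$, a constant output performs the task.

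A derivative is itself a device, so it can be differenced again.

**Definition 5 ($r$th derivative).** Let $r\ge1$. Suppose $F=F_0,F_1,\dots,F_r$ are devices, each $F_i$ being a derivative of $F_{i-1}$ under a variator $(D_i,S_i)$. Then $F_r$ is an *$r$th derivative* of $F$, and the elements of $D_r$ are its *events*. Write $q_r(F)$ for the least possible $|D_r|$.

The earlier stages are internal to the sensor, so their alphabets are not counted. The quantity minimized in [1] is $q_1(F)$.

**Question 1.** When $\rho$ is large and $L>2\rho$, how does $q_r(F_{d,L,\rho})$ depend on $d$ and $r$?

**Example 1 (pixel by pixel).** Reporting $y_t-y_{t-1}$ uses $3^d$ events. For $L>2\rho$, every direct product of single-pixel variators that admits a derivative has at least $2^d$ events. Indeed, a pixel with only one event cannot distinguish staying at $0$ from climbing to $L$.

**Example 2 (a sensor with persistent memory).** Suppose the sensor keeps a clock and a copy of the receiver's estimate. It can then use classical delta modulation, serving the pixels in turn. One bit says whether the current pixel is at least its estimate, and the estimate moves $d$ levels accordingly. A pixel's error is at most $d$ just after its turn and at most $2d$ just before. So two events achieve tolerance $2d$. Any lower bound growing with $d$ at all tolerances must therefore exploit the forgetfulness of differencing.

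The next definition expresses that forgetfulness directly.

**Definition 6 (window rule).** A *rule of order $r$* is a function $\Phi:Y^{r+1}\to D$. The *stream* of a trajectory $y_0\dots y_m$ is $e_1\dots e_m$, where $e_t=\Phi(y_{t-r},\dots,y_t)$ and $y_t=y_0$ for $t<0$.

If $\bot\in D$, the *shrunk stream* is obtained by deleting $\bot$. The rule is *$\rho$-sound* if any two trajectories with the same first reading and the same shrunk stream end within distance $\rho$ of each other.

**Lemma 7.** Suppose $F_{d,L,\rho}$ has an $r$th derivative with event set $D$. Then there is a rule of order $r$, with values in $D$, such that any two trajectories with the same first $r$ readings and the same stream end within distance $2\rho$.

*Proof.* For each stage choose $\varphi_i(u,v)\in D_i$ with $(u,\varphi_i(u,v),v)\in S_i$ whenever such an element exists, and arbitrarily otherwise. Apply $\varphi_1,\dots,\varphi_r$ in succession to a trajectory $s$, always keeping the first symbol. By Definition 2 and induction, the resulting strings satisfy
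$$s^{(i)}\in\mathcal L(F_i),\qquad \varnothing\ne\mathcal C(F_i,s^{(i)})\subseteq\mathcal C(F_0,s).$$

For $t\ge r$, symbol $t$ of $s^{(r)}$ is a fixed function $\Phi$ of $y_{t-r},\dots,y_t$. For $t<r$, it depends only on $y_0,\dots,y_t$. Two trajectories as in the statement therefore give the same string $s^{(r)}$. Any output on that string is within $\rho$ of both endpoints. ∎

**Lemma 8.** A $\rho$-sound rule of order $r$ with values in $D$ gives a chatter-free $r$th derivative of $F_{d,L,\rho}$ with event set $D$. The same device output simulates $F_{d,L,\rho}$ when the $r$ delta relations are followed by shrink or by pump.

*Proof.* Take $D$ disjoint from $Y$. For $1\le i<r$, let $D_i=Y^{i+1}$ and let stage $i$ emit the window $(y_{t-i},\dots,y_t)$. This is a function of two consecutive symbols of the preceding stage, if the first symbol $y_0$ is read as a constant window. Let $F_i$ remember its last symbol, accept exactly the strings so produced, and give the camera's outputs for the last reading. Stage $r$ forms the window of length $r+1$ in the same way and applies $\Phi$.

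For a reading $y_0$ and a string $u$ over $D\setminus\{\bot\}$, consider the trajectories from $y_0$ with shrunk stream $u$. Let $K(y_0u)$ be the set of their final windows of length $r$. The continuations of a trajectory, and the events they emit, depend only on its final window. Hence $K(y_0ue)$ is determined by $K(y_0u)$ and $e$.

Let $F_r$ consist of a start state and the non-empty sets $K$, with these transitions. Give the start state any single output. Give each $K$ a self-loop on $\bot$, and let it output the last reading of one of its windows.

After reading the first reading and stream of a trajectory, $F_r$ is in a state containing that trajectory's final window. By soundness its output is acceptable. Inserting or deleting $\bot$ after the first symbol does not affect the state reached. ∎

## IV. A lower bound: travelling versus oscillating

A signal that oscillates between two readings emits a periodic stream. No signal emitting that stream may be allowed to travel far. We turn this observation into a cover of the signal space.

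In the next definition and two lemmas, $Y$ is any finite metric space with a reflexive, symmetric *adjacency* relation. A *walk* is a sequence in which consecutive points are adjacent.

**Definition 9 (two-sided cover).** A *$(\mu,\nu)$-cover* is a family of pairs $(U_j,V_j)$ of subsets of $Y$ such that:

1. every ordered pair of adjacent points lies in some $U_j\times V_j$;
2. each point lies in $U_j$ for at most $\mu$ indices, and in $V_j$ for at most $\nu$ indices.

**Lemma 10.** Let $\psi$ label the ordered adjacent pairs with at most $n$ labels. Suppose that any two walks with the same start and the same label sequence end within distance $\Delta$. Then $Y$ has a finite $(n^2,n^2)$-cover in which every $U_j$ has diameter at most $\Delta$.

*Proof.* For each ordered pair of labels $(a,b)$, form a bipartite graph on a left and a right copy of $Y$. Join $y$ on the left to $z$ on the right when they are adjacent, $\psi(y,z)=a$, and $\psi(z,y)=b$. Every component with an edge contributes a pair $(U,V)$, consisting of its left and right vertices. Each ordered adjacent pair is an edge of one of these graphs. Each point lies in at most one $U$ and one $V$ per graph.

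Let $y,y'\in U$ be distinct. A path between them in the bipartite graph is a walk
$$y,z_1,y_1,z_2,\dots,z_p,y'$$
with labels $(ab)^p$. The walk $y,z_1,y,z_1,\dots,z_1,y$ of the same length has the same labels. So $y$ and $y'$ are within distance $\Delta$. ∎

Covering theorems need a whole cluster of nearby points to lie in one set. Lemma 10 provides this only for pairs. Averaging repairs the defect, at the cost of multiplying the two multiplicities.

**Lemma 11.** Let $(U_j,V_j)$ be a finite $(\mu,\nu)$-cover of $Y$. Let $x\mapsto\lambda_x$ be a continuous map from a space $Z$ to probability distributions on $Y$, such that the support of each $\lambda_x$ is pairwise adjacent. Then the closed sets
$$\widehat U_j=\{x\in Z:\lambda_x(U_j)\ge1/\nu\}$$
cover $Z$, and no point lies in more than $\mu\nu$ of them.

*Proof.* Two independent samples from $\lambda_x$ are adjacent, so as an ordered pair they lie in some $U_j\times V_j$. Thus
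$$1\le\sum_j\lambda_x(U_j)\lambda_x(V_j)\le\nu\max_j\lambda_x(U_j),$$
and $x$ is covered. Since $\sum_j\lambda_x(U_j)\le\mu$, at most $\mu\nu$ of its terms can reach $1/\nu$. ∎

We use Lebesgue's covering theorem [10]: *if finitely many closed sets cover $[0,L]^d$ and none meets two opposite facets, then some $d+1$ of them share a point.*

**Theorem 12.** For all $d,r\ge1$ and $L>2\rho$,
$$q_r(F_{d,L,\rho})\ge(d+1)^{1/(4r)}.$$

*Proof.* Let $q=q_r(F_{d,L,\rho})$ and take the rule $\Phi$ of Lemma 7. Call readings $y,z$ adjacent if $\|y-z\|\le1$. With powers denoting repetition, put
$$\psi(y,z)=\big(\Phi(y^rz),\ \Phi(y^{r-1}z^2),\ \dots,\ \Phi(yz^r)\big).$$
This uses at most $q^r$ labels.

To a walk $y_0,\dots,y_p$ associate the trajectory $y_0^ry_1^r\dots y_p^r$. Its first $r$ readings and its stream are determined by $y_0$ and the $\psi$-labels of the walk. So Lemma 10 applies with $\Delta=2\rho$. It gives a $(q^{2r},q^{2r})$-cover whose sets $U_j$ have diameter less than $L$.

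For $x\in[0,L]^d$, define
$$\lambda_x(y)=\prod_{i=1}^d\max\{0,\,1-|x[i]-y[i]|\}.$$
This is the distribution obtained by rounding the coordinates of $x$ independently. It is continuous in $x$, and its support is pairwise adjacent. If $x$ lies on a facet, so does the support of $\lambda_x$. Hence no $\widehat U_j$ meets two opposite facets. Lemma 11 and Lebesgue's theorem give $q^{4r}\ge d+1$. ∎

**Remark 1.** The bound also holds if the last delta relation is followed by shrink or pump. Lemma 7 needs only that equal strings $s^{(r)}$ lead to a common output.

**Remark 2.** The product $\mu\nu$ in Lemma 11 cannot be lowered. Suppose $\mu\nu\ge d+1$, and take $\mu\nu$ cubical grids of side $6\mu\nu$, shifted by successive multiples of $(6,\dots,6)$. A point's *depth* in a grid is its distance from the walls. Every point has depth at least $3$ in some grid.

As in a grid quorum system [6], arrange the grids in $\nu$ rows of $\mu$, and index pairs $(U,V)$ by grid cells. Put a point in the $U$ of its cell in every grid of the row containing its deepest grid. Put it in the $V$ of its cell in the deepest grid of each row. If $y,z$ are adjacent, then $z$'s choice in $y$'s row has depth at least $2$, so that cell contains both. This is a $(\mu,\nu)$-cover with diameters independent of $L$.

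## V. An upper bound: labels that keep walks together

We first label points so that two walks with a common start and equal labels cannot drift apart. A label consists of an index and a hash of the coarse position. When two walkers are moderately far apart, few indices give them equal hashes. For each such set of indices we lay down periodic barriers on which that set is never used. The walkers then cannot separate further without their labels disagreeing.

Put
$$k=\lceil2d\log(6d)\rceil,\qquad \Lambda_d=22d^2k,\qquad M=(6d)^{2d}.$$
A *$b$-walk* is a sequence in $\mathbb Z^d$ whose steps have norm at most $b$.

**Lemma 13.** For every integer $b\ge1$ there is a labelling $\ell:\mathbb Z^d\to[\Lambda_d]$ with the following property. If two $b$-walks $x_0,\dots,x_n$ and $x'_0,\dots,x'_n$ satisfy $x_0=x'_0$ and $\ell(x_t)=\ell(x'_t)$ for all $t$, then
$$\|x_n-x'_n\|<8d(M+1)b.$$

*Proof.* Set $W=(M+1)b$ and $T=4dW$. The bound to be proved is $2T$.

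*Grids.* For $\sigma\in[2d]$, define the *name* of $x$ in grid $\sigma$ by
$$N_\sigma(x)=\left(\left\lfloor\frac{x[i]-2\sigma W}{T}\right\rfloor\bmod3\right)_{i=1}^d.$$
Call $\sigma$ *safe at $x$* if $(x[i]-2\sigma W)\bmod T$ lies in $[W,T-W)$ for every $i$. Call a pair $(x,x')$ *critical* if $T\le\|x-x'\|\le2T$. Four facts follow.

1. At least $d$ grids are safe at each point. The intervals $[2\sigma W-W,\,2\sigma W+W)$ partition the residues modulo $T$, so each coordinate spoils exactly one grid.
2. If $\sigma$ is safe at $x$ and $\|x-z\|\le W$, then $N_\sigma(z)=N_\sigma(x)$.
3. The points of a critical pair have different names in every grid. In a coordinate attaining the norm, the two floors differ by one or two.
4. The *profile* $(N_\sigma(x))_\sigma$ depends only on the residues $\lfloor x[i]/(2W)\rfloor\bmod6d$. Hence there are at most $M$ ordered pairs of profiles.

*Hashes.* An *index* is a pair $j=(\sigma,u)\in[2d]\times[k]$. For each index choose, independently, a uniformly random function $f_j:[3]^d\to[11d]$. Put
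$$H_j(x)=f_j(N_\sigma(x)),\qquad J(x,x')=\{j:H_j(x)=H_j(x')\}.$$
By fact 3, for a critical pair each index belongs to $J(x,x')$ independently with probability $1/(11d)$. Therefore
$$\Pr\big[|J(x,x')|\ge k\big]\le\binom{2dk}{k}(11d)^{-k}\le\Big(\frac{2e}{11}\Big)^k<2^{-k}\le\frac1M.$$
The set $J(x,x')$ depends only on the two profiles. By fact 4 and a union bound, we can fix the functions so that $|J(x,x')|<k$ for every critical pair. List the sets arising from critical pairs as $J_0,\dots,J_{M-1}$, with repetitions if necessary.

*Labels.* Call $j=(\sigma,u)$ *allowed at $x$* if $\sigma$ is safe at $x$ and
$$j\notin J_{\lfloor x[i]/b\rfloor\bmod M}\qquad\text{for every }i.$$
At least $dk$ indices have a safe grid, and the displayed condition excludes at most $d(k-1)$. So we can choose an allowed index $j(x)$ and set
$$\ell(x)=\big(j(x),\,H_{j(x)}(x)\big).$$
There are at most $2dk\cdot11d=\Lambda_d$ labels.

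*The walks stay together.* Suppose $\|x_n-x'_n\|\ge2T$. Let $t_0$ be the first time at which the distance is at least $T$. It is then less than $T+2b$, so the pair is critical, and $J(x_{t_0},x'_{t_0})=J_w$ for some $w$.

The distance must still grow by more than $T-2b\ge2Mb$. Thus there is a first time $t_1>t_0$ at which one of the walkers is at least $Mb$ from its position at $t_0$. Throughout $[t_0,t_1]$, both are within $W$ of their positions at $t_0$.

For $t\in[t_0,t_1]$, let $j=j(x_t)=j(x'_t)$. Its grid is safe at both points. Fact 2 and equality of the labels give
$$H_j(x_{t_0})=H_j(x_t)=H_j(x'_t)=H_j(x'_{t_0}).$$
So every index used during $[t_0,t_1]$ lies in $J_w$.

However, some coordinate of one walker, say $x_t[i]$, changes by at least $Mb$ over this interval. The integer $\lfloor x_t[i]/b\rfloor$ changes by at most one per step and by at least $M$ in total. At some time it is therefore congruent to $w$ modulo $M$. No index in $J_w$ is allowed there, a contradiction. ∎

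The number of labels does not depend on $b$. It is therefore enough to send a label occasionally, provided the signal moves a bounded distance between transmissions.

## VI. The upper bound reprise: spreading a label over several events

To send a label in pieces, a sensor without a clock must take its timing from the signal. We use local maxima of an auxiliary coloring. For an integer $h\ge1$, let $\kappa_h(x)$ be the least element of $\{0,\dots,d\}$ that is not among the $d$ residues $\lfloor x[i]/h\rfloor\bmod(d+1)$.

**Property 14.** Any two points of an $h$-walk on which $\kappa_h$ is constant are at distance less than $dh$.

Indeed, each $\lfloor x[i]/h\rfloor$ changes by at most one per step and avoids one residue modulo $d+1$. It therefore stays among $d$ consecutive integers.

The tolerance we require is
$$\rho_d=70\,d^3M\lceil\log\Lambda_d\rceil=d^{O(d)}.$$
Since $M\ge36$, every $b\le7d^2\lceil\log\Lambda_d\rceil$ satisfies
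$$8d(M+1)b+4b\le10dMb\le\rho_d.\tag{1}$$

With one derivative, half of a label can be sent on arrival at a local maximum and the other half on departure.

**Lemma 15.** For every $L$ there is a $\rho_d$-sound rule of order one with at most $2\lceil\sqrt{\Lambda_d}\rceil+1$ events.

*Proof.* Let $\kappa=\kappa_1$. A *patch* is a maximal subset of $\mathbb Z^d$ that has one color and is connected by $1$-walks within it. Patches have diameter at most $d-1$. Fix an *anchor* in each patch, and let $\alpha(y)$ be the anchor of the patch containing $y$.

Take the labelling of Lemma 13 with $b=4d^2$. Write it as a pair $(\ell_1,\ell_2)$, each part having at most $\lceil\sqrt{\Lambda_d}\rceil$ values. Define
$$\Phi(y,z)=\begin{cases}\bot&\text{if }\kappa(z)=\kappa(y),\\ (\uparrow,\ \ell_1(\alpha(z)))&\text{if }\kappa(z)>\kappa(y),\\ (\downarrow,\ \ell_2(\alpha(y)))&\text{if }\kappa(z)<\kappa(y).\end{cases}$$

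A neutral step stays in its patch. Any other step moves the anchor by less than $2d$. Call a visit to a patch a *peak* if it begins with $\uparrow$ and ends with $\downarrow$. These two events are consecutive in the shrunk stream, and together they give the label of the anchor.

The non-neutral events between successive peaks have the form $\downarrow^i\uparrow^j$ with $i,j\le d$. The same holds before the first peak, after the last, and throughout if there is no peak. Each such stretch moves the anchor by at most $4d^2=b$. Hence $\alpha(y_0)$, followed by the anchors of the peaks, is a $b$-walk. Its last point is within $b+d\le2b$ of the last reading.

The first reading and the shrunk stream determine the start, length and labels of this walk. Lemma 13 and (1) give soundness. ∎

A longer window lets the sensor recognize a local maximum and then spell out its label.

**Lemma 16.** For every $L$ and every integer $h$ with $1\le h\le\lceil\log\Lambda_d\rceil$, there is a $\rho_d$-sound rule of order $3h-1$ with at most $\lceil\Lambda_d^{1/h}\rceil+1$ events.

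*Proof.* Take the labelling of Lemma 13 with $b=7d^2h$, and write each label as $h$ digits in base $\lceil\Lambda_d^{1/h}\rceil$. Extend a trajectory $y_0\dots y_m$ by $y_0$ to the left and by $y_m$ to the right. Put $c_t=\kappa_h(y_t)$.

Call $t$ a *rise* if $c_t>\max(c_{t-h},\dots,c_{t-1})$. Call a rise a *peak* if also $c_t\ge\max(c_{t+1},\dots,c_{t+h})$. Peaks occur at positive times and are more than $h$ apart.

For each peak $t$, emit the digits of $\ell(y_t)$ at times $t+h,\dots,t+2h-1$. At all other times emit $\bot$. These intervals are disjoint. The event at time $\tau$ is a fixed function of $y_{\tau-3h+1},\dots,y_\tau$, so this is a rule of order $3h-1$.

We claim that
$$\|y_u-y_v\|\le b\quad\text{if }u<v\text{ and no peak lies strictly between them.}\tag{2}$$
This is immediate if $v-u\le dh$, so assume otherwise.

If a rise $t$ is not a peak, the first time in $(t,t+h]$ with a greater color is again a rise. Rises have colors in $\{1,\dots,d\}$, so every rise $t$ leads to a peak in $[t,t+(d-1)h]$. Consequently there is no rise in $(u,v-dh]$.

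The running maximum $\max(c_{t-h+1},\dots,c_t)$ can increase only at a rise. It is therefore non-increasing on $[u,v-dh]$, which splits into at most $d+1$ intervals on which it is constant.

Consider one such interval, with value $a$. For each $t$ in it, let $t^*$ be the latest time at most $t$ with color $a$. Then $t-t^*<h$, and $t^*$ advances by at most $h$ when $t$ advances by one. The points $y_{t^*}$ thus form an $h$-walk of constant color. By Property 14, the readings in the interval are at distance less than $(d+2)h$ from one another. Adding the steps between intervals and the last $dh$ steps gives
$$\|y_u-y_v\|\le(d+1)(d+2)h+dh\le7d^2h.$$
This proves (2).

Let $t_1<\dots<t_n$ be the peaks at times at most $m-2h+1$, and put $t_0=0$. The shrunk stream consists of the labels of $y_{t_1},\dots,y_{t_n}$, followed by fewer than $h$ further digits. So it determines $n$ and these labels.

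By (2), the sequence $y_{t_0},\dots,y_{t_n}$ is a $b$-walk. No peak lies strictly between $t_n$ and $m-2h+2$, so $\|y_m-y_{t_n}\|\le b+2h\le2b$. Lemma 13 and (1) give soundness. ∎

We can now answer Question 1.

**Theorem 17.** Let $d,r\ge1$, $\rho\ge\rho_d$ and $L>2\rho$. Then
$$(d+1)^{1/(4r)}\ \le\ q_r(F_{d,L,\rho})\ \le\ \big\lceil\Lambda_d^{4/r}\big\rceil+1,$$
where $\Lambda_d=22d^2\lceil2d\log(6d)\rceil$. In particular, with absolute constants,
$$\log q_r(F_{d,L,\rho})=\Theta\Big(1+\frac{\log d}{r}\Big).$$
For a single derivative, $q_1(F_{d,L,\rho})\le2\lceil\sqrt{\Lambda_d}\rceil+1$. Each upper bound is achieved by one chatter-free device that serves for synchronous, polled and change-triggered acquisition.

*Proof.* The lower bound is Theorem 12, and it implies $q_r\ge2$. For $r=1$, combine Lemmas 15 and 8.

For $r\ge2$, apply Lemma 16 with
$$h=\min\{\lfloor(r+1)/3\rfloor,\ \lceil\log\Lambda_d\rceil\}.$$
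A rule of order $3h-1\le r$ is also a rule of order $r$, so Lemma 8 applies. Either $h=\lfloor(r+1)/3\rfloor\ge r/4$, or $\lceil\Lambda_d^{1/h}\rceil=2$. Both cases give the stated bound. Finally, $\log\Lambda_d=O(1+\log d)$. ∎

At these tolerances, then, $O(\log d)$ rounds of differencing bring the alphabet down to three events. Reaching any fixed number of events takes $\Omega(\log d)$ rounds.

**Remark 3.** Some growth of $\rho$ with $d$ is necessary. If $L>2\rho$, the $2^d$ points of $\{0,2\rho+1\}^d$ can all be reached from the origin in $2\rho+1$ steps, and no two share an output. Hence $\log q_r\ge d/(2\rho+1)$.

Savings nevertheless occur at tolerances independent of $d$. Fix $2\le n\le d$, split the pixels into $\lceil d/n\rceil$ blocks of at most $n$, and take the direct product of the variators from Lemma 15. For $\rho\ge\rho_n$ this gives a derivative with $O((\log n)/n)$ bits per pixel.

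## VII. Other signal spaces

Compasses, attitude sensors and joint encoders take values in spaces that are not cubes. In the limit of fast sampling, dimension still controls the number of events. Window rules and streams make sense for any set of readings.

**Definition 18 (event number).** Let $Z$ be a non-empty compact metric space. Say that *$q$ events suffice at order $r$* if, for every $\eta>0$, there are $\delta>0$ and a rule $\Phi:Z^{r+1}\to[q]$ with the following property. Any two sequences with steps at most $\delta$, the same first point and the same stream end within distance $\eta$. Let $e_r(Z)$ be the least such $q$, or $\infty$ if there is none.

We use two facts about the covering dimension of a compact metric space [10]. First, $\dim Z\le n$ if and only if $Z$ has finite closed covers by sets of arbitrarily small diameter, with each point in at most $n+1$ sets. Second, if $\dim Z\le n$, then $Z$ embeds in $[0,1]^{2n+1}$.

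**Theorem 19.** For a non-empty compact metric space $Z$ and any $r\ge1$, the number $e_r(Z)$ is finite if and only if $n=\dim Z$ is finite. In that case
$$(n+1)^{1/(4r)}\le e_r(Z)\le\big\lceil\Lambda_{2n+1}^{4/r}\big\rceil+1,\qquad e_1(Z)\le2\big\lceil\sqrt{\Lambda_{2n+1}}\big\rceil+1.$$

*Proof.* Suppose $q$ events suffice. Fix $\eta$, and take a corresponding rule and $\delta\le\eta$. Choose a finite set $Y\subseteq Z$ whose open $\delta/2$-balls cover $Z$. Let $\lambda_x$ be given by a partition of unity subordinate to these balls.

Call two points of $Y$ adjacent if they are within $\delta$. The support of each $\lambda_x$ is then pairwise adjacent. Define $\psi$ as in Theorem 12, and apply Lemma 10 with $\Delta=\eta$. Lemma 11 gives a finite closed cover of $Z$ with each point in at most $q^{4r}$ sets. Every point of $\widehat U_j$ is within $\delta/2$ of $U_j$, so these sets have diameter at most $2\eta$. Since $\eta$ was arbitrary, $\dim Z+1\le q^{4r}$.

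Conversely, suppose $n$ is finite. Put $d=2n+1$ and take an embedding $g:Z\to[0,1]^d$. Given $\eta$, uniform continuity of $g^{-1}$ provides an integer $L$ such that points whose images are within $(\rho_d+1)/L$ are themselves within $\eta$. Choose $\delta$ so that points within $\delta$ have images within $1/L$.

The readings $\lfloor Lg(x)\rfloor$, rounded coordinatewise, turn sequences with steps at most $\delta$ into trajectories. Apply to them the $\rho_d$-sound rules used in Theorem 17. Equal starts and streams give final readings within $\rho_d$, and hence final points within $\eta$. ∎

## VIII. Summary and Outlook

For a sufficiently slow $d$-dimensional signal, $r$ rounds of differencing need $\Theta(1+(\log d)/r)$ bits per event. Treating the pixels jointly thus replaces the exponential alphabet of the product construction by a polynomial one. The remaining cost comes from having to distinguish travel from oscillation without persistent memory, and no sampling rate removes it.

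Two quantitative gaps remain. Our bounds are tight for the number of bits, but they do not determine the exponent in the number of events: for one derivative it lies between $1/4$ and $3/2$. The construction also needs a tolerance of $d^{O(d)}$ steps, far beyond the range of a physical camera, whereas Remark 3 shows only that $\Omega(d/\log d)$ is necessary. We do not know whether polynomial tolerance permits polynomially many events with a single derivative. Finally, the construction does not address the fully asynchronous mode of [1], in which events must compose as elements of a monoid.
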